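# An Elementary Proof of Sparse Recovery with Wigner $D$-functions on a Latitudinal Belt

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the compressive sensing guarantee of Valdez, Yuffa, and Wakin for band-limited functions on $\mathrm{SO}(3)$ that are measured only on a latitudinal belt. The original proof depends on a uniform estimate for Jacobi polynomials, the restricted isometry theorem for bounded orthonormal systems, and the recovery theorem for restricted isometries. Ours uses none of these. We bound the Slepian functions by expanding in a sine series, and we control the random samples by Hoeffding's inequality and a union bound. With $N_D$ basis functions and concentration cutoff $\lambda_c$, the argument also lowers the factor $N_D^{1/2}/\lambda_c$ in the number of measurements to $\min\{N_D^{1/3}/\lambda_c,\,N_D^{2/3}\}$. One auxiliary inequality in the original statement lacks a square root and is false as printed. We prove a stronger form of its corrected version.

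## I. Introduction

A spherical near-field scan of an antenna samples a band-limited function on the rotation group $\mathrm{SO}(3)$. This function is often sparse in the Wigner $D$-functions, so compressive sensing (CS) can shorten the scan. Bangun *et al.* [1] justified this approach for samples drawn from the whole group. In practice, a support structure may block a range of polar angles. Valdez, Yuffa, and Wakin [2, Thm. 6] treated that case by passing to Slepian functions concentrated on the accessible belt $R$. They showed that quadratically constrained basis pursuit (QCBP) recovers the function accurately on $R$, provided its energy outside $R$ is small.

Their proof imports three results. The first is the Haagerup–Schlichtkrull inequality for Jacobi polynomials [3], which enters through [1] and bounds the basis functions. The second is the restricted isometry property (RIP) of a sampled bounded orthonormal system (BOS) [4, Thm. 12.31]. Its proof, which goes back to Rudelson and Vershynin [5], needs symmetrization, Dudley's inequality, covering estimates, and concentration for empirical processes. The third derives stable recovery from the RIP [4, Thm. 6.12].

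Other proofs of the RIP are available. Following Bourgain [6], Haviv and Regev [7] gave an elementary chaining argument based on Maurey's empirical method, and related arguments cover general bounded systems [8], [9]. More recently, Burstein *et al.* [10] obtained sharper logarithmic factors for Fourier and Hadamard matrices by entropic descent. These proofs estimate the sampled energy closely from both sides, and to do so they coordinate approximations across many scales. Recovery needs only a lower bound on the sampled energy, and that bound may lose any fixed factor.

### A. Approach and Contributions

Our proof rests on two observations.

First, the squared modulus of a Slepian function on a belt is a nonnegative polynomial in $\cos\beta$ whose integral is known. An inequality of the classical Nikolskii type [11], proved below in a few lines, therefore bounds it pointwise. No estimate for an individual Wigner function is needed, and the resulting bound is of smaller order than the one in [2].

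Second, a lower bound on the sampled energy can be proved one threshold at a time. We show that the measure of $\{|f|>4\tau\}$ is at most twice the fraction of samples in $\{|f|>\tau\}$, plus a small error, and then integrate over $\tau$. The comparison at a single threshold adapts the margin argument for voting classifiers of Schapire *et al.* [12]; see also Breiman [13].

The closest earlier work on this second step is [7, Sec. 3]. We take from it the form of the sampling inequality and the use of about $\tau^{-2}$ random terms at height $\tau$. Our contribution to this step is the shorter proof. The argument in [7] selects a tuple of approximants, builds disjoint bands from the tuple, and tracks exceptional points across the scales. Here no approximant is selected, and different scales never interact.

A standard three-line $\ell_1$ argument then gives recovery. Apart from the definition of the Wigner functions and elementary analysis, the only result we quote in the proof is Hoeffding's inequality. Sections II–IV contain the statements, and Section VI contains all the proofs.

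### B. Notation

We write $\mathrm i=\sqrt{-1}$ and denote the $\ell_p$ norm by $\|\cdot\|_p$. The quantity $\sigma_s(z)_1$ is the $\ell_1$ norm of $z$ after its $s$ entries of largest modulus are removed. Points of $\mathrm{SO}(3)$ are Euler angles $t=(\alpha,\beta,\gamma)\in[0,2\pi)\times[0,\pi]\times[0,2\pi)$. For $X\subseteq\mathrm{SO}(3)$, the inner product $\langle\cdot,\cdot\rangle_X$ and norm $\|\cdot\|_X$ are those of $L_2(X,\sin\beta\,d\alpha\,d\beta\,d\gamma)$.

## II. Background

### A. Wigner $D$-functions

Fix a band-limit $n_{\max}\ge1$. For $0\le n\le n_{\max}$ and $|\mu|,|m|\le n$, the Wigner $D$-functions are

$$
D_n^{\mu m}(\alpha,\beta,\gamma)=\frac1{2\pi}e^{-\mathrm i\mu\alpha}\,d_n^{\mu m}(\beta)\,e^{-\mathrm im\gamma}.
$$

By its defining formula [14], $d_n^{\mu m}$ is a real linear combination of the terms

$$
\cos^{2n-r}(\beta/2)\,\sin^{r}(\beta/2),\qquad 0\le r\le 2n,\quad r\equiv\mu-m \pmod 2. \tag{1}
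$$

We normalize the $D_n^{\mu m}$ to be orthonormal on $\mathrm{SO}(3)$. For each $n$ and $t$, the matrix $[D_n^{\mu m}(t)]_{\mu,m}$ is then $\sqrt{(2n+1)/(8\pi^2)}$ times a unitary matrix. Hence

$$
\sum_{n,\mu,m}|D_n^{\mu m}(t)|^2=\frac{N_D}{8\pi^2}, \tag{2}
$$

where $N_D=\sum_n(2n+1)^2$ is the number of functions. With $\nu=2n_{\max}+1$ we have $N_D=\nu(\nu+1)(\nu+2)/6$, so $N_D\ge10$ and $\nu\le2N_D^{1/3}$.

In electromagnetic applications the term $n=0$ is omitted. Then (2) becomes an upper bound, and the proofs are unchanged.

### B. Slepian Functions on a Latitudinal Belt

Let $R=[0,2\pi)\times[\Theta_1,\Theta_2]\times[0,2\pi)$ with $0\le\Theta_1<\Theta_2\le\pi$, and put $\Delta=\Theta_2-\Theta_1$. Let $S^{m\mu}$ be the span of the $D_n^{\mu m}$ with $m$ and $\mu$ fixed. Integration in $\alpha$ and $\gamma$ shows that these subspaces are mutually orthogonal, both on $\mathrm{SO}(3)$ and on $R$.

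Diagonalizing the Hermitian form $\langle\cdot,\cdot\rangle_R$ in each subspace gives the rotation group Slepian functions (RGSFs) $g_i$ of [2]. They form a basis of the band-limited functions, each lies in a single $S^{m\mu}$, and

$$
\langle g_i,g_{i'}\rangle_{\mathrm{SO}(3)}=\delta_{ii'},\qquad
\langle g_i,g_{i'}\rangle_R=\lambda_i\delta_{ii'},\qquad 0<\lambda_i\le1. \tag{3}
$$

Fix a cutoff $\lambda_c\in(0,1)$. We call $g_i$ *retained* if $\lambda_i\ge\lambda_c$ and *discarded* otherwise. We assume that the number $N_1$ of retained functions is positive, and we define

$$
\kappa=\min\left\{\frac{N_D^{1/3}}{\lambda_c},\;N_D^{2/3}\right\},\qquad
\phi_i=\sqrt{\frac{4\pi^2\Delta\sin\beta}{\lambda_i}}\;g_i .
$$

By (3), the $\phi_i$ are orthonormal for the probability measure

$$
d\rho=\frac{d\alpha\,d\beta\,d\gamma}{4\pi^2\Delta}\quad\text{on }R. \tag{4}
$$

**Proposition 1** (Uniform Bound for the RGSFs). For every retained index $i$, we have $|\phi_i|^2\le16\kappa$ on $R$.

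*Proof*: See Section VI-A.

## III. A Sampling Guarantee for Bounded Functions

The following one-sided inequality takes the place of the RIP. It does not require orthogonality.

**Theorem 2** (Lower Bound on the Sampled Energy). Let $t_1,\dots,t_M$ be independent samples from a probability measure $\rho$. Let $\mathcal G$ be a set of at most $L$ measurable complex functions, each bounded in modulus by $1$. Fix $0<\delta\le1/4$ and $v>0$. With probability at least $1-e^{-v}$, every $f$ in the convex hull of $\mathcal G$ satisfies

$$
\int|f|^2\,d\rho\le\frac{32}{M}\sum_{j=1}^M|f(t_j)|^2+28\delta^2+\frac{512\ln^2(1/\delta)\ln(2L)+2v}{M}. \tag{5}
$$

*Proof*: See Section VI-B.

The proof uses Hoeffding's inequality [15]: the mean of $k$ independent random variables in $[-1,1]$ differs from its expectation by more than $u$ with probability at most $2e^{-ku^2/2}$. Applying this to real and imaginary parts, we see that the mean $Z$ of $k$ independent complex variables of modulus at most $1$ satisfies

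$$
\mathbb P\{|Z-\mathbb EZ|>\tau\}\le4e^{-k\tau^2/4}. \tag{6}
$$

## IV. Compressive Sensing on the Belt $R$

### A. The Inverse Problem in the Slepian Basis

We use the setting and the estimator of [2].

1. The band-limited function $w=\sum_i\widetilde a_ig_i$ has Wigner $D$-function coefficient vector $a$. Its energy outside the belt is $E_{R^{\mathrm c}}=\|w\|_{R^{\mathrm c}}^2$.
2. The vectors $a_1'$ and $a_2'$ list the numbers $\sqrt{\lambda_i}\,\widetilde a_i$ for the retained and discarded indices, respectively.
3. The points $t_j=(\alpha_j,\beta_j,\gamma_j)$, $1\le j\le M$, are independent samples from (4). The matrix $P$ is diagonal with $P_{jj}=\sqrt{\sin\beta_j}$.
4. The matrices $\Phi_1'$ and $\Phi_2'$ have entries $g_i(t_j)/\sqrt{\lambda_i}$, with one column for each retained or discarded index, respectively.
5. The data are $y_j=w(t_j)+\eta_j$. Thus $y=\Phi_1'a_1'+\eta'$, where $\eta'=\Phi_2'a_2'+\eta$.

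Given $\epsilon\ge\|P\eta'\|_\infty$, let $\widehat a_1'$ be any solution of the QCBP problem

$$
\min_{z\in\mathbb C^{N_1}}\|z\|_1\quad\text{subject to}\quad\|Py-P\Phi_1'z\|_2\le\sqrt M\,\epsilon. \tag{7}
$$

The discarded coefficients are estimated by zero, so the reconstruction is

$$
\widehat w=\sum_{\lambda_i\ge\lambda_c}(\widehat a_1')_i\,\frac{g_i}{\sqrt{\lambda_i}}.
$$

Let $\widehat a$ be its Wigner $D$-function coefficient vector, and put $\widehat E_{R^{\mathrm c}}=\|\widehat w\|^2_{R^{\mathrm c}}$.

### B. The Recovery Guarantee

**Theorem 3** (Sparse Recovery on a Latitudinal Belt). There are universal constants $C_1$ and $C_2$ with the following property. Let $s$ be a positive integer such that

$$
M\ge C_2\,\kappa\,s\ln^4N_D. \tag{8}
$$

Then, with probability at least $1-N_D^{-\ln^3N_D}$, the following hold simultaneously for all $w$, $\eta$, and $\epsilon\ge\|P\eta'\|_\infty$.

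(i) The error on the belt satisfies

$$
\|w-\widehat w\|_R^2\le C_1^2\left(\frac{\sigma_s(a_1')_1}{\sqrt s}+\epsilon\right)^2+\frac{\lambda_c}{1-\lambda_c}E_{R^{\mathrm c}}, \tag{9}
$$

with strict inequality unless the right side is zero.

(ii) The coefficient error satisfies

$$
\|a-\widehat a\|_2^2\le C_1^2\left(\frac{\sigma_s(a_1')_1}{\sqrt s}+\epsilon\right)^2+\frac{E_{R^{\mathrm c}}}{1-\lambda_c}+\widehat E_{R^{\mathrm c}}+2\sqrt{E_{R^{\mathrm c}}\widehat E_{R^{\mathrm c}}}. \tag{10}
$$

(iii) The effective noise satisfies $\|P\eta'\|_\infty\le\|P\eta\|_\infty+\|P\Phi_2'a_2'\|_\infty$, where

$$
\|P\Phi_2'a_2'\|_\infty\le\sqrt{\frac{N_D}{8\pi^2}\cdot\frac{E_{R^{\mathrm c}}}{1-\lambda_c}}. \tag{11}
$$

*Proof*: See Section VI-C, which gives the unoptimized values $C_1=257$ and $C_2=2^{24}$.

*Remark 1.* The hypothesis in [2, Thm. 6] is $M\ge C_2\sqrt{N_D}\,\lambda_c^{-1}s\ln^4N_D$, which implies (8). The success probability there is $1-N_1^{-\ln^3N_1}$, which is no larger than ours. Theorem 3 therefore covers the full parameter range of that result.

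*Remark 2.* Write $X=E_{R^{\mathrm c}}/(1-\lambda_c)$. In place of (11), the bound printed in [2] is $C''N_D^{3/4}X$. This cannot hold in general, because it is quadratic in $w$ while the left side is linear.

For a counterexample, take $n_{\max}=1$, $[\Theta_1,\Theta_2]=[0,\pi/2]$, and $\lambda_c=1/2$. The functions $D_1^{1,1}$ and $D_1^{-1,-1}$ are RGSFs with concentration $7/8$, so $N_1\ge2$ and the asserted probability is positive. The RGSF $D_1^{1,-1}$ has concentration $1/8$ and is discarded. For $w=cD_1^{1,-1}$ with $c>0$, the left side of (11) is $c$ times an almost surely positive random variable, whereas $X=7c^2/4$. For any fixed $M$, the probability that the printed bound holds tends to zero as $c\to0$.

The proof in [2] shows that a squared norm is at most $X$ and then uses $X$ as a bound for the norm. Restoring the square root gives $C''N_D^{3/4}\sqrt X$. The constant $C''$ is at least $(8\pi^2)^{-1/2}$, as one sees by testing the Wigner function bound that defines it on $D_0^{00}$. Thus (11) improves the corrected bound by a factor of at least $N_D^{1/4}$. It also implies the printed bound whenever $X\ge N_D^{-1/2}$.

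## V. Conclusion

The recovery guarantee on a latitudinal belt follows from a sine-series estimate and a one-sided comparison of level sets. The same proof reduces the power of $N_D$ in the number of measurements. Since $\kappa\le N_D^{2/3}$, it also shows that this number stays bounded as $\lambda_c\to0$, uniformly over all belts. This bears on the question raised in [2] of how far the dependence on the cutoff can be reduced. We do not know whether the exponents in $\kappa$ are optimal.

## VI. Supplementary Material: Proofs of the Main Results

### A. Proof of Proposition 1

Let $q$ be a polynomial of degree less than $\nu$ that is nonnegative on $[-1,1]$, and let $I=\int_{-1}^1q$. The function $\sin\theta\,q(\cos\theta)$ is an odd trigonometric polynomial of degree at most $\nu$, so

$$
\sin\theta\,q(\cos\theta)=\sum_{k=1}^{\nu}c_k\sin k\theta,\qquad
|c_k|\le\frac2\pi\int_0^\pi\sin\theta\,q(\cos\theta)\,d\theta\le I.
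$$

For $\theta\in[0,\pi]$, the bounds $|\sin k\theta|\le1$ and $|\sin k\theta|\le k\sin\theta$ give, respectively,

$$
\sin\theta\,q(\cos\theta)\le\nu I,\qquad q(\cos\theta)\le\nu^2I. \tag{12}
$$

Now fix a retained $g_i\in S^{m\mu}$. A product of two terms (1) with the same $\mu$ and $m$ contains only even powers of $\cos(\beta/2)$ and $\sin(\beta/2)$. It is therefore a polynomial in $\cos\beta$ of degree at most $2n_{\max}$. Hence $4\pi^2|g_i|^2/\lambda_i=q(\cos\beta)$ for a polynomial $q$ as above. With $J=[\cos\Theta_2,\cos\Theta_1]$, the definition of $\phi_i$ and (3) give

$$
|\phi_i|^2=\Delta\sin\beta\,q(\cos\beta),\qquad\int_{-1}^1q=\frac1{\lambda_i},\qquad\int_Jq=1.
$$

The first bound in (12) yields $|\phi_i|^2\le\pi\nu/\lambda_c\le16N_D^{1/3}/\lambda_c$.

The second bound, transferred to $J$ by an affine change of variable, yields $q\le2\nu^2/|J|$ on $J$. By concavity of the sine,

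$$
|J|=\int_{\Theta_1}^{\Theta_2}\sin\theta\,d\theta\ge\tfrac12\Delta\sin\beta\qquad\text{for all }\beta\in[\Theta_1,\Theta_2].
$$

Thus we also have $|\phi_i|^2\le4\nu^2\le16N_D^{2/3}$ on $R$. ∎

### B. Proof of Theorem 2

Let $\rho_M(A)$ be the fraction of the samples that lie in $A$. Put $\ell=\ln(1/\delta)>1$, and let $\tau_k=\sqrt{8\ell/k}$ for $k\ge1$.

*1) A union bound.* For a fixed measurable set $A$,

$$
\mathbb E\,e^{-M\rho_M(A)}=\bigl(1-(1-e^{-1})\rho(A)\bigr)^M\le e^{-M\rho(A)/2}.
$$

By Markov's inequality, the event $\rho(A)>2\rho_M(A)+2u/M$ has probability at most $e^{-u}$. There are at most $L^k$ averages $\psi$ of $k$ members of $\mathcal G$, with repetition allowed. Therefore, outside an event of probability at most $\sum_{k\ge1}L^k(2L)^{-k}e^{-v}=e^{-v}$, we have

$$
\rho\{|\psi|>2\tau_k\}\le2\rho_M\{|\psi|>2\tau_k\}+\frac{2k\ln(2L)+2v}{M} \tag{13}
$$

for every $k$ and every such $\psi$. Fix samples for which this holds.

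*2) Averaging.* Let $f$ be a convex combination of members of $\mathcal G$. Draw $k$ members independently, using the weights of the combination as probabilities, and let $\psi$ be their average. At each point $t$, (6) gives $\mathbb P_\psi\{|\psi(t)-f(t)|>\tau_k\}\le4\delta^2$. Consequently,

$$
\mathbf 1\{|f(t)|>3\tau_k\}-4\delta^2\le\mathbb P_\psi\{|\psi(t)|>2\tau_k\}\le\mathbf 1\{|f(t)|>\tau_k\}+4\delta^2.
$$

Taking the expectation of (13) over $\psi$, we obtain

$$
\rho\{|f|>3\tau_k\}\le2\rho_M\{|f|>\tau_k\}+12\delta^2+\frac{2k\ln(2L)+2v}{M}. \tag{14}
$$

*3) Integration.* For $0<\tau\le1/4$, take $k=\lfloor8\ell/\tau^2\rfloor\ge128$. Then $\tau\le\tau_k\le4\tau/3$, so (14) gives

$$
\rho\{|f|>4\tau\}\le2\rho_M\{|f|>\tau\}+12\delta^2+\frac{2v}{M}+\frac{16\ell\ln(2L)}{M\tau^2}.
$$

Integrate this against $32\tau\,d\tau$ over $[\delta,1/4]$. Since $|f|\le1$, the integral of the left side is at least $\int|f|^2d\rho-16\delta^2$. The integrals of the four terms on the right are at most

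$$
32\int|f|^2d\rho_M,\qquad12\delta^2,\qquad\frac{2v}{M},\qquad\frac{512\ell^2\ln(2L)}{M}.
$$

This proves (5). ∎

### C. Proof of Theorem 3

We may assume $s\le N_1$, since $\sigma_s(a_1')_1=0$ for all $s\ge N_1$.

*1) Recovery of the retained coefficients.* Let $\mathcal G$ consist of the functions $\zeta\phi_i/(4\sqrt\kappa)$, where $i$ is retained and $\zeta\in\{\pm1,\pm\mathrm i\}$. By Proposition 1, they are bounded by $1$ on $R$. Apply Theorem 2 with

$$
L=4N_D,\qquad\delta=\frac1{200N_D},\qquad v=\ln^4N_D.
$$

The failure probability is at most $N_D^{-\ln^3N_D}$.

Since $N_D\ge10$, we have $\ln(1/\delta)\le4\ln N_D$ and $\ln(2L)\le2\ln N_D$. The last numerator in (5) is therefore at most $2^{14}\ln^4N_D$. Using $\kappa s\le N_D^2$ and (8) with $C_2=2^{24}$, we find that each of the last two terms in (5) is at most $1/(1024\kappa s)$.

For nonzero $h\in\mathbb C^{N_1}$, the function

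$$
f=\frac{\sum_ih_i\phi_i}{\sqrt{32\kappa}\,\|h\|_1}
$$

lies in the convex hull of $\mathcal G$. Indeed, the hull contains $0$, and $\sum_i(|\operatorname{Re}h_i|+|\operatorname{Im}h_i|)\le\sqrt2\|h\|_1$. By orthonormality of the $\phi_i$, (5) becomes

$$
\|h\|_2^2\le\frac{128\pi^2\Delta}{M}\|P\Phi_1'h\|_2^2+\frac{\|h\|_1^2}{16s}.
$$

Since $\Delta\le\pi$ and $\pi^3<32$, it follows that

$$
\|h\|_2\le\frac{64}{\sqrt M}\|P\Phi_1'h\|_2+\frac{\|h\|_1}{4\sqrt s}\qquad\text{for all }h\in\mathbb C^{N_1}. \tag{15}
$$

This is a form of the robust width property [16], from which recovery follows by the usual argument. Take $h=\widehat a_1'-a_1'$. Both vectors are feasible in (7), so $\|P\Phi_1'h\|_2\le2\sqrt M\epsilon$. Let $T$ index the $s$ largest entries of $a_1'$, and write $\sigma=\sigma_s(a_1')_1$. By minimality and the triangle inequality,

$$
0\ge\|a_1'+h\|_1-\|a_1'\|_1\ge\|h_{T^{\mathrm c}}\|_1-\|h_T\|_1-2\sigma.
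$$

Hence $\|h\|_1\le2\sqrt s\|h\|_2+2\sigma$. Substituting into (15) and rearranging gives

$$
\|\widehat a_1'-a_1'\|_2\le\frac{\sigma}{\sqrt s}+256\epsilon. \tag{16}
$$

*2) Proof of (9).* This step and the next are the orthogonality computations of [2]. Let $w_2=\sum_{\lambda_i<\lambda_c}\widetilde a_ig_i$ be the discarded part of $w$. By (3),

$$
E_{R^{\mathrm c}}=\sum_i(1-\lambda_i)|\widetilde a_i|^2\ge(1-\lambda_c)\|w_2\|_{\mathrm{SO}(3)}^2 \tag{17}
$$

and

$$
\|w-\widehat w\|_R^2=\|\widehat a_1'-a_1'\|_2^2+\sum_{\lambda_i<\lambda_c}\lambda_i|\widetilde a_i|^2.
$$

Take $C_1=257$. By (16) and (17), each term on the right is at most the corresponding term in (9), and is strictly smaller when that term is positive. This proves (i).

*3) Proof of (10).* Parseval's identity and the triangle inequality on $R^{\mathrm c}$ give

$$
\|a-\widehat a\|_2^2\le\|w-\widehat w\|_R^2+\Bigl(\sqrt{E_{R^{\mathrm c}}}+\sqrt{\widehat E_{R^{\mathrm c}}}\Bigr)^2.
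$$

Inserting (9) and expanding the square proves (ii).

*4) Proof of (11).* The $j$th entry of $P\Phi_2'a_2'$ is $\sqrt{\sin\beta_j}\,w_2(t_j)$. Expand $w_2$ in Wigner $D$-functions. The Cauchy–Schwarz inequality, (2), and (17) give

$$
|w_2(t)|^2\le\frac{N_D}{8\pi^2}\|w_2\|_{\mathrm{SO}(3)}^2\le\frac{N_D}{8\pi^2}\cdot\frac{E_{R^{\mathrm c}}}{1-\lambda_c}.
$$

This proves (11). The other assertion in (iii) is the triangle inequality. ∎
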